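# Sharp Policy Regret Bounds on Every Interference Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment rule is learned on a network, the data of one unit enter the estimated utility of many others. Ma and Tresp (2021) bounded the resulting policy regret through the maximal node degree. We determine the minimax regret in their setting, up to absolute constants, for every graph, every entropy function of the policy class and every confidence level. The graph enters through a single concave function, its *dependence profile*. A plug-in rule attains the rate without any Lipschitz condition, and its guarantee does not deteriorate under a capacity constraint. For each VC class and each graph we find the regret up to the square root of a logarithm of the neighborhood size. On scale-free networks with degree exponent between 2 and 3, the earlier bound is vacuous and the true rate is polynomial.

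## 1 Introduction

A policy maker who treats one person may also affect that person's contacts. A common way to choose a policy in this situation is to fit the direct and spillover effects and then maximize the fitted utility on the observed network. The terms of this utility are dependent, so the policy is learned less accurately than the number of units suggests.

The size of this loss is usually bounded through the largest degree. That treats every node as if it were the largest hub, although a hub can disturb only the units it reaches. We ask what the loss is on a given graph.

### 1.1 Related Work

Regret bounds without interference are due to Kitagawa and Tetenov (2018) and Athey and Wager (2021), among others. The closest work to ours is Ma and Tresp (2021). They use an inequality of Wang, Guo and Ramon (2017), which sharpens Janson (2004) and is closely related to Finner (1992) and Gavinsky et al. (2015).

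Viviano (2025) treats VC classes by graph coloring, with bounds that grow polynomially in the maximal degree. Ananth (2026) avoids a degree bound by assuming a graphon model. His lower bound uses the empty network, so it does not establish sharpness of the network terms. Both authors also estimate the effects by propensity weighting, whereas we follow Ma and Tresp and take the accuracy of the effect estimator as given. For the different task of estimating one effect, Kandiros, Harshaw and Sävje (2026) give graph-specific upper and lower bounds, which need not match.

We use several known ideas. The entropy argument in Lemma 1 is that of Gavinsky et al. (2015). Chaining with brackets goes back to Ossiander (1987). Chaining of information and unit-by-unit information bounds appear in Asadi et al. (2018) and Bu et al. (2020). The lower bounds use Assouad's method (see Tsybakov, 2009) and a total variation estimate of Kontorovich (2024).

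### 1.2 Notations and Previous Approaches

The units $i\in[n]$ are the nodes of a fixed graph with neighborhoods $\mathcal N_i$ and maximal degree $d_{\max}$. Unit $i$ has covariates $X_i$, and a policy $\pi\in\Pi$ maps covariates to $[0,1]$. Let $\tau_i$ be the direct effect, $\delta_i(\pi)$ the spillover effect, and $g_i(\pi)=\tau_i+\delta_i(\pi)$. Put

$$\xi_i(\pi)=(2\pi(X_i)-1)\,g_i(\pi),\qquad S_n(\pi)=\frac1n\sum_i\xi_i(\pi),\qquad S(\pi)=\mathbb E S_n(\pi).$$

The $\xi_i$ need not have a common mean. Replacing $g_i$ by an estimate $\hat g_i$ gives $\hat S_n$, and the *plug-in rule* $\hat\pi_n$ maximizes $\hat S_n$. The regret of $\pi$ is $\mathcal R(\pi)=\sup_\Pi S-S(\pi)$.

We assume that maximizers exist and that suprema over $\Pi$ can be restricted to a countable subset. The letters $c,C$ denote absolute positive constants. We write $\rho$ for the failure probability and $\ell=\log(1/\rho)$.

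Suppose that the effects are bounded by $M$, that the estimation error is at most $\eta$, and that

**(LIP)** $\quad|\delta_i(\pi)-\delta_i(\pi')|\le L\|\pi-\pi'\|_\infty$.

Theorem 1 of Ma and Tresp states that $\mathcal R(\hat\pi_n)\le 2\eta+2\epsilon$ with probability at least

$$1-\mathcal N\Big(\Pi,\frac{\epsilon}{4(2M+L)}\Big)\exp\Big(-\frac{n\epsilon^2}{32(d_{\max}^2+1)M^2}\Big),\tag{1}$$

where $\mathcal N$ is the covering number in supremum norm. Their Theorem 2 adds a treatment capacity $p_t$, and there the covering radius shrinks in proportion to $p_t$.

**Contributions.** First, we replace (1) by a bound in terms of the dependence profile, under weaker assumptions (Theorem 1). Second, we prove a matching lower bound on every graph (Theorem 2). Third, we treat deterministic rules from any VC class, for which the covering number in (1) is typically infinite (Theorem 3). Last, we remove the dependence on $p_t$ (Theorem 4).

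## 2 The Dependence Profile

Each unit $i$ has a set $e_i\subseteq[n]$, containing $i$, of nodes whose randomness reaches it. For independent covariates and first-order interference, $e_i=\{i\}\cup\mathcal N_i$. Ma and Tresp take $e_i$ to be the two-hop ball. Let

$$\omega_v=|\{i:v\in e_i\}|,\qquad \omega=\max_v\omega_v,\qquad r=\max_i|e_i|.$$

For two-hop balls, $\omega\le d_{\max}^2+1$. For $y\in[0,\infty)^n$ write $y(e)=\sum_{v\in e}y_v$, and call $y([n])$ the *mass* of $y$.

**Definition 1.** The dependence profile is

$$\Psi(t)=\max_{y\ge0,\ y([n])\le t}\ \frac1n\sum_{i=1}^n\min\big\{1,\sqrt{y(e_i)}\big\},\qquad \Psi(\infty)=1 .$$

An adversary spreads $t$ units of information over the nodes. Each unit is then biased by the square root of the information it receives, until its bias saturates. Computing $\Psi(t)$ is a concave maximization problem in $n$ variables.

**Proposition 1.**

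(a) $\Psi$ is nondecreasing, concave and subadditive, and $\Psi(at)\le\sqrt a\,\Psi(t)$ for $a\ge1$.

(b) $\frac1n\sum_i\min\{1,\sqrt{t|e_i|/n}\}\le\Psi(t)\le\min\{1,\sqrt{t\omega/n}\}$.

(c) Order the $\omega_v$ as $\omega_{(1)}\ge\dots\ge\omega_{(n)}$. For an integer $1\le t\le n$ let

$$\Gamma(t)=\sum_{j\le t}\omega_{(j)}+\Big(t\sum_{j>t}\omega_{(j)}^2\Big)^{1/2}.$$

Then $\Psi(t)\le\Gamma(t)/n$. If $e_i=\{i\}\cup\mathcal N_i$ in an undirected graph that has an orientation with out-degrees at most $m$, then also $\Psi(t)\ge\Gamma(t)/(2(m+1)^2n)$.

The proof is in Appendix A.

## 3 Intervention Policy on Graph

For $A\subseteq\Pi$ define

$$\operatorname{osc}_i(A)=\sup_{\pi,\pi'\in A}\Big\{|\pi(X_i)-\pi'(X_i)|+\frac{|g_i(\pi)-g_i(\pi')|}{2M}\Big\}.$$

**Assumption 1.**

**(BO)** $|g_i(\pi)|\le M$ for all $i$ and $\pi$.

**(WI)** There are independent $U_1,\dots,U_n$, with values in standard Borel spaces, such that $X_i$ and all $g_i(\pi)$ are functions of $U_{e_i}=(U_v)_{v\in e_i}$.

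**(ES)** $\frac1n\sum_i|\hat g_i(\pi)-g_i(\pi)|\le\eta$ for all $\pi$.

**(EN)** For a nonincreasing $h:(0,1]\to[0,\infty]$ and each $\epsilon$ with $h(\epsilon)<\infty$, there is a partition of $\Pi$ into at most $\exp h(\epsilon)$ cells $A$ with $\max_i\mathbb E\operatorname{osc}_i(A)^2\le\epsilon^2$.

Under (LIP), a supremum-norm ball of radius $a$ has oscillation at most $a(2M+L)/M$. Hence (EN) holds with

$$h(\epsilon)=\log\mathcal N\big(\Pi,M\epsilon/(2M+L)\big).\tag{2}$$

Since (EN) controls oscillations only in mean square, it also admits discontinuous rules.

Ma and Tresp phrase (WI) as pairwise independence of distant covariates. Their proof, however, uses the version above, and pairwise independence would not suffice. To see this, take an empty graph with $n=2^k-1$ nodes, and let the $X_i$ be the nonempty products of $k$ independent uniform signs. These are pairwise independent, yet they all equal $1$ with probability $1/(n+1)$. With $\hat\tau_i=\tau_i=X_i-\frac12$ and the two constant policies $0$ and $1$, the plug-in rule has regret $1$ on that event.

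**Theorem 1.** Under Assumption 1, for $\rho\le1/2$, with probability at least $1-\rho$,

$$\mathcal R(\hat\pi_n)\le 2\eta+92M\int_0^1\Psi\big(h(\epsilon)+\ell\big)\,d\epsilon .$$

*Proof.* We bound lower tails of nonnegative sums in terms of $\Psi$, and chain along decreasing upper envelopes. The details are in Appendix B. ∎

For each $\epsilon_0\in(0,1]$, the integral is at most $\epsilon_0+\sqrt{\omega(h(\epsilon_0)+\ell)/n}$. Taking $\epsilon_0=\epsilon/(4M)$ and using (2) recovers (1) up to an absolute constant. For a finite class, Appendix B also gives

$$\mathcal R(\hat\pi_n)\le2\eta+4M\,\Psi\big(2\log(|\Pi|/\rho)\big)\tag{3}$$

with probability at least $1-\rho$. The last term is at most half of the corresponding term of Ma and Tresp, on every graph.

No other method does better than Theorem 1. A *learner* is any randomized map from the covariates, treatments, outcomes and fitted effects to $\Pi$. It may know the graph.

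**Theorem 2.** Fix any sets $e_i$, any nonincreasing $h:(0,1]\to[1,\infty)$, and numbers $0\le\eta\le M$ and $\rho\le1/10$. There are a finite class $\Pi$ and a family of models satisfying Assumption 1 with the following property. For every learner $\hat\pi$ there is a model in the family in which, with probability greater than $\rho$,

$$\mathcal R(\hat\pi)\ge c\Big(\eta+M\int_0^1\Psi\big(h(\epsilon)+\ell\big)\,d\epsilon\Big).$$

In these models the covariates are i.i.d., (LIP) holds with $L=4M$, and $\log\mathcal N(\Pi,\epsilon/6)\le h(\epsilon)$.

*Proof.* We hide unknown signs in the nodes, with strengths given by the maximizers in Definition 1. Spillovers are threshold functions of the treatments in $e_i\setminus\{i\}$. The construction is in Appendix C. ∎

Thus $\eta+M\int_0^1\Psi(h(\epsilon)+\ell)\,d\epsilon$ is the order of the minimax regret under Assumption 1. By (2), the same holds under the Lipschitz and covering conditions of Ma and Tresp with $L=4M$. When the $e_i$ are two-hop balls, the hard models have second-order interference. A fractional policy enters their spillovers through the values $\pi(X_v)$.

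The next result concerns binary policies, and its lower bound holds for each individual class.

**Theorem 3.** Let $\Pi$ consist of $\{0,1\}$-valued rules and have VC dimension $V\ge2$, and let $\rho\le1/10$. Consider the models in which the covariates are i.i.d., $g_i(\pi)$ is a function of $(X_v,\pi(X_v))_{v\in e_i}$, and (BO) and (ES) hold.

(a) With probability at least $1-\rho$, $\ \mathcal R(\hat\pi_n)\le2\eta+CM\,\Psi\big(V\log(2r)+\ell\big)$.

(b) Allow the covariates one extra coordinate that $\Pi$ ignores. Then, even for $\eta=0$, every learner has regret at least $cM\,\Psi(V+\ell)$ with probability greater than $\rho$ in some such model.

*Proof.* See Appendix D. ∎

By Proposition 1(a), the two $\Psi$ terms differ by a factor $O(\sqrt{\log 2r})$.

Now suppose that only a fraction $p_t$ of the units can be treated. Following Kitagawa and Tetenov, Ma and Tresp ration a policy by the factor $\lambda(\pi)=\min\{1,p_t/\mathcal P(\pi)\}$, where $\mathcal P(\pi)$ is its known expected treated fraction. They replace $2\pi(X_i)-1$ by $2\lambda(\pi)\pi(X_i)-1$ in $S$ and $\hat S_n$, and define the plug-in rule and the regret accordingly.

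**Theorem 4.** The bounds of Theorems 1 and 3(a) hold unchanged for the capacity-constrained regret, simultaneously for all $p_t\in(0,1]$.

*Proof.* Each summand is affine in the rationing factor. Appendices B and D therefore bound the deviations uniformly over $\lambda\in[0,1]$, and inequality (6) applies to any function $\lambda(\pi)$. ∎

## 4 Examples

Take independent covariates, first-order interference and a finite class, and let $t=\log(|\Pi|/\rho)$.

On a $d$-regular graph, Proposition 1(b) gives $\Psi(t)=\min\{1,\sqrt{t(d+1)/n}\}$.

Next consider a scale-free graph with exponent $\gamma>2$, meaning $\omega_{(j)}\asymp(n/j)^{1/(\gamma-1)}$. Suppose it has an orientation with bounded out-degrees, as preferential attachment graphs do. Summing in Proposition 1(c) gives, for $1\le t\le n$,

$$\Psi(t)\asymp\begin{cases}(t/n)^{(\gamma-2)/(\gamma-1)},&2<\gamma<3,\\ \sqrt{(t/n)\log(\mathrm en/t)},&\gamma=3,\\ \sqrt{t/n},&\gamma>3.\end{cases}$$

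The table compares orders of the sampling error. It includes the bound $\sqrt{t\omega/n}$ of Wang et al., applied with one-hop sets, and the bounded-differences bound $n^{-1}(t\sum_v\omega_v^2)^{1/2}$.

| Graph | Ma and Tresp | Wang et al. | Bounded differences | Minimax |
|---|---|---|---|---|
| $d$-regular | $d\sqrt{t/n}$ | $\sqrt{dt/n}$ | $d\sqrt{t/n}$ | $\sqrt{dt/n}$ |
| $\gamma=5/2$ | vacuous | $t^{1/2}n^{-1/6}$ | $t^{1/2}n^{-1/3}$ | $(t/n)^{1/3}$ |
| $\gamma=3$ | vacuous | $t^{1/2}n^{-1/4}$ | $\sqrt{(t/n)\log n}$ | $\sqrt{(t/n)\log(\mathrm en/t)}$ |

For $\gamma<3$ the regret is not proportional to $\sqrt t$. So no single "effective sample size" describes these graphs.

The rates also improve for large classes. Let $h(\epsilon)\asymp\epsilon^{-q}$ and fix $\rho$. If $|e_i|=\omega$ for all $i$, optimizing (1) gives at best $(\omega/n)^{1/(2+q)}$. The minimax rate is $(\omega/n)^{1/\max\{2,q\}}$ for $q\neq2$. On the scale-free graphs with $\kappa=(\gamma-2)/(\gamma-1)<1/2$, it is $n^{-\min\{\kappa,1/q\}}$ for $\kappa q\ne1$.

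## 5 Conclusion

The dependence profile determines the regret of policy learning on any fixed network, and the plug-in rule is optimal up to a constant factor. Our lower bounds use responses that differ across nodes. Further structure, such as a common mean for all $\xi_i$, may allow smaller regret through reweighting. We leave open the exact logarithmic factor for a given VC class, and a matching lower bound for small $p_t$.

## Appendix A: Properties of the Profile

*Proof of Proposition 1.* (a) The objective is concave in $y$, so $\Psi$ is concave. Together with $\Psi(0)=0$, this gives subadditivity. Monotonicity is clear, and the last claim follows by replacing $y$ with $y/a$.

(b) For the lower bound take $y_v=t/n$. For the upper bound use $\sum_iy(e_i)\le\omega t$ and the Cauchy–Schwarz inequality.

(c) Let $\Gamma^*=\max\{\sum_v\omega_vx_v:x\in[0,1]^n,\ \|x\|_2^2\le t\}$. We first show $\Gamma/2\le\Gamma^*\le\Gamma$, which is a case of the formula of Holmstedt (1970). Write $\Gamma=\Gamma_1+\Gamma_2$ for the two terms. Cauchy–Schwarz gives $\Gamma^*\le\Gamma$. The indicator of the top $t$ nodes gives $\Gamma^*\ge\Gamma_1$. If $\Gamma_2>\Gamma_1$, then $\Gamma_2>t\omega_{(t)}$, so $x_{(j)}=\mathbf 1\{j>t\}\,t\omega_{(j)}/\Gamma_2$ is feasible and has value $\Gamma_2$.

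Since $\min\{1,\sqrt{y(e_i)}\}\le\sum_{v\in e_i}\min\{1,\sqrt{y_v}\}$, we have $n\Psi(t)\le\Gamma^*$.

Conversely, let $e_i'$ consist of $i$ and its out-neighbors. Then $|e_i'|\le m+1$, and $v$ lies in at least $\max\{1,\omega_v-m\}\ge\omega_v/(m+1)$ of these sets. For a feasible $x$ and $y_v=x_v^2$,

$$\min\{1,\sqrt{y(e_i)}\}\ge\max_{v\in e_i'}x_v\ge\frac1{m+1}\sum_{v\in e_i'}x_v .$$

Summing over $i$ gives $n\Psi(t)\ge\Gamma^*/(m+1)^2$. ∎

## Appendix B: Policy Regret Bound

Let $P=\bigotimes_vP_v$ be the law of $U$, and let $P_e$ be its marginal on the coordinates in $e$. We use the Donsker–Varadhan inequality, valid for bounded $f$:

$$\mathbb E_Qf\le \mathrm{KL}(Q\|P)+\log\mathbb E_P\exp f.\tag{4}$$

**Lemma 1.** If $\mathrm{KL}(Q\|P)<\infty$, there is $y\ge0$ of mass $\mathrm{KL}(Q\|P)$ such that $\mathrm{KL}(Q_e\|P_e)\le y(e)$ for every $e\subseteq[n]$.

*Proof.* Let $y_v=\mathbb E_Q\mathrm{KL}\big(Q(U_v\in\cdot\mid U_1,\dots,U_{v-1})\,\|\,P_v\big)$. The chain rule gives the mass. It also expresses $\mathrm{KL}(Q_e\|P_e)$ as a sum of similar terms over $v\in e$, conditioned only on the earlier coordinates in $e$. By convexity of $\mathrm{KL}$, each such term is at most $y_v$. ∎

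**Lemma 2.** Let $Z_i\ge0$ be bounded functions of $U_{e_i}$ with $\mathbb EZ_i^2\le\nu^2$. For $t>0$,

$$P\Big(\frac1n\sum_i(\mathbb EZ_i-Z_i)>\nu\,\Psi(2t)\Big)\le\exp(-t).$$

*Proof.* Suppose the event has larger probability, and let $Q$ be $P$ conditioned on it. Then $\mathrm{KL}(Q\|P)<t$. Take $y$ from Lemma 1.

For $u>0$, nonnegativity gives $\log\mathbb E_P\exp(-uZ_i)\le-u\mathbb E_PZ_i+u^2\nu^2/2$. Applying (4) to the marginals on $e_i$ yields

$$\mathbb E_PZ_i-\mathbb E_QZ_i\le\inf_{u>0}\Big(\frac{y(e_i)}u+\frac{u\nu^2}2\Big)=\nu\sqrt{2y(e_i)} .$$

The left side is also at most $\mathbb E_PZ_i\le\nu$. Its average over $i$ is therefore at most $\nu\Psi(2t)$. This contradicts the definition of $Q$. ∎

For $\lambda\in[0,1]$ put $\xi_i^\lambda(\pi)=(2\lambda\pi(X_i)-1)g_i(\pi)$, and let

$$\Delta=\sup_{\lambda\in[0,1],\,\pi\in\Pi}\Big|\frac1n\sum_i\big(\xi_i^\lambda(\pi)-\mathbb E\xi_i^\lambda(\pi)\big)\Big|.$$

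The sum is affine in $\lambda$. Hence $\Delta$ is the largest of the four variables

$$W=\sup_\pi\frac1n\sum_i\big(f_i(\pi)-\mathbb Ef_i(\pi)\big),\qquad f=\pm\xi^0,\ \pm\xi^1 .\tag{5}$$

By (ES) and $|2\lambda\pi-1|\le1$, the fitted and population utilities differ by at most $\eta+\Delta$ at every policy, with or without rationing. So the plug-in rule satisfies

$$\mathcal R(\hat\pi_n)\le2\eta+2\Delta.\tag{6}$$

*Proof of Theorem 1.* Fix $f$ as in (5). Then $|f_i|\le M$, and $f_i$ varies by at most $2M\operatorname{osc}_i(A)$ on a set $A$.

Let $h_j=h(2^{-j})$, and consider the levels $k\ge1$ with $h_k<\infty$. Let $\mathcal A_k$ be the common refinement of the partitions in (EN) for $\epsilon=2^{-1},\dots,2^{-k}$. It has at most $\exp(h_1+\dots+h_k)$ cells. Write $A_k(\pi)$ for the cell containing $\pi$, and define

$$u_{i0}=M,\qquad u_{ik}(\pi)=\sup_{\pi'\in A_k(\pi)}f_i(\pi'),\qquad Z_{ik}(\pi)=u_{i,k-1}(\pi)-u_{ik}(\pi).$$

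The partitions are nested, so $Z_{ik}\ge0$ and $Z_{ik}$ depends on $\pi$ only through $A_k(\pi)$. Also $Z_{ik}\le u_{i,k-1}-f_i(\pi)$, which gives $\|Z_{ik}\|_2\le4M2^{-k}$.

For each level $K$ we have $f_i\le u_{iK}=M-\sum_{k\le K}Z_{ik}$ and $\mathbb E(u_{iK}-f_i)\le2M2^{-K}$. Therefore

$$f_i(\pi)-\mathbb Ef_i(\pi)\le\sum_{k\le K}\big(\mathbb EZ_{ik}(\pi)-Z_{ik}(\pi)\big)+2M2^{-K}.$$

Apply Lemma 2 to each cell of $\mathcal A_k$, with

$$t_k=h_1+\dots+h_k+k\log2+\log(4/\rho)\le4\sum_{j\le k}(h_j+\ell).$$

The failure probabilities, summed over cells, levels and the four choices of $f$, total at most $\rho$. Proposition 1(a) gives $\Psi(2t_k)\le\sqrt8\sum_{j\le k}\Psi(h_j+\ell)$. Outside the failure event,

$$\Delta\le4M\sum_{k\le K}2^{-k}\Psi(2t_k)+2M2^{-K}\le8\sqrt8\,M\sum_{j\le K}2^{-j}\Psi(h_j+\ell)+2M2^{-K}.$$

If all $h_j$ are finite, let $K\to\infty$. Otherwise take the last level $K$, or $K=0$ if there is none, and note that $2^{-K}=\sum_{j>K}2^{-j}\Psi(\infty)$. In both cases, monotonicity of $h$ gives

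$$\Delta\le8\sqrt8\,M\sum_{j\ge1}2^{-j}\Psi(h_j+\ell)\le46M\int_0^1\Psi(h(\epsilon)+\ell)\,d\epsilon .$$

Now use (6). ∎

To prove (3), let $\pi^\star$ maximize $S$. Then

$$\mathcal R(\hat\pi_n)\le2\eta+\max_\pi\big[(S-S_n)(\pi^\star)-(S-S_n)(\pi)\big].$$

Apply Lemma 2 to $Z_i=2M+\xi_i(\pi^\star)-\xi_i(\pi)\in[0,4M]$ with $t=\log(|\Pi|/\rho)$, and take a union bound over $\pi$.

## Appendix C: Minimax Lower Bound

The total variation bound behind the first lemma is due to Kontorovich (2024). We include a short proof of the form we need.

**Lemma 3.** Let $0<q_v\le p_v<1$ for $v$ in a finite set. There is a nondecreasing $\{0,1\}$-valued function $F$ of independent bits such that

$$\mathbb E_pF-\mathbb E_qF\ge\tfrac19\min\{1,\|p-q\|_2\},$$

where the subscript gives the means of the bits.

*Proof.* Let $d=\|p-q\|_2$. If $d=0$, take $F=0$. If $d>1$, replace $p$ by $q+(p-q)/d$, which can only decrease $\mathbb E_pF$ for nondecreasing $F$. So assume $0<d\le1$.

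Let $F$ indicate that the likelihood ratio of $p$ to $q$ exceeds $1$. It is nondecreasing, and $\mathbb E_pF-\mathbb E_qF$ equals the total variation distance $\mathrm{TV}$.

Put $a=(p-q)/d$ and $T(B)=\frac12\sum_va_v(B_v-q_v)$. Let $T^{v,x}$ denote $T$ with $B_v$ replaced by $x\in[0,1]$. For $u\in[0,1]$,

$$\frac{d}{du}\mathbb E_{q+u(p-q)}\sin T=\sum_v\frac{d\,a_v^2}2\int_0^1\mathbb E_{q+u(p-q)}\cos T^{v,x}\,dx .$$

Each $T^{v,x}$ has variance at most $1/16$ and mean at most $1$ in absolute value. Hence $\mathbb E\cos T^{v,x}\ge1-17/32$. Integrating over $u$ gives $2\,\mathrm{TV}\ge15d/64$, so $\mathrm{TV}\ge d/9$. ∎

**Lemma 4.** Let $\theta$ be uniform on $\{\pm1\}^m$, and put $\theta_0=0$. Let the indices $J_a\in\{0,\dots,m\}$ be jointly independent of $\theta$, with $\Pr(J_a=j)\le1/m$ for $j\ge1$. Given $\theta$ and the indices, let $\phi_a$ be independent signs with means $b_a\theta_{J_a}$, where $0\le b_a\le1/2$ and $\sum_ab_a^2\le t/50$.

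Let $\hat\sigma\in\{\pm1\}^m$ be computed from the indices, the signs and independent randomness. Put $s=\langle\hat\sigma,\theta\rangle/m$.

(i) If $t=m$, then $\Pr(s\le1/2)\ge1/5$.

(ii) If $m=1$, $t=\ell$ and $\rho\le1/10$, then $\Pr(s=-1)>\rho$.

*Proof.* The divergence between signs with means $b$ and $-b$ is $b\log\frac{1+b}{1-b}\le4b^2$. So two values of $\theta$ that differ in one coordinate give data laws with divergence at most $0.08\,t/m$.

In case (i), Pinsker's inequality gives $\mathbb E\hat\sigma_j\theta_j\le1/5$ for each $j$. Markov's inequality for $1+s$ then gives $\Pr(s>1/2)\le4/5$.

In case (ii), the Bretagnolle–Huber inequality says that the two error probabilities of a test sum to at least $\frac12\exp(-\mathrm{KL})$. Hence $\Pr(s=-1)\ge\frac14\rho^{0.08}>\rho$. ∎

*Proof of Theorem 2.* By subadditivity, it suffices to treat the terms $\eta$, $M\Psi(\ell)$ and $M\int_0^1\Psi(h)$ separately, and to use the family for the largest one. All outcomes under control are zero.

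**The estimation term.** Let $\Pi$ consist of the constants $0$ and $1$. Take $\delta_i=0$ and $\hat g_i=0$, and let either all $\tau_i=\eta$ or all $\tau_i=-\eta$. Let nobody be treated in the sample, which Assumption 1 permits. The two models yield the same data. In one of them the regret is $2\eta$ with probability at least $1/2$.

**The models for the other terms.** Fix a finite set of levels $k\ge1$, each with an integer $m_k\ge1$ and a number $t_k>0$. Let $y^k$ attain $\Psi(t_k)$, and put

$$b_{vk}=\tfrac1{10}\min\Big\{1,\sqrt{y^k_v}\Big\},\qquad \bar b_k=\tfrac1{10}\min\Big\{1,\sqrt{t_k/n}\Big\}.$$

Then $\sum_vb_{vk}^2+n\bar b_k^2\le t_k/50$.

A model is indexed by vectors $\theta_k\in\{\pm1\}^{m_k}$ and shifts $z_{vk}\in[0,1)$. The covariate $X_v=U_v$ consists of one triple $(J_{vk},\varepsilon_{vk},R_{vk})$ per level, and all triples are independent. Within a triple:

- $J_{vk}$ is uniform on $[m_k]$;
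- given $J_{vk}$, the sign $\varepsilon_{vk}$ has mean $\bar b_k\theta_{k,J_{vk}}$;
- $R_{vk}$ is uniform on $[0,1)$ and independent of both.

The $X_v$ are thus i.i.d. Define a label, which in each model is a function of $X_v$, by

$$\phi_{vk}=\begin{cases}1,&\text{if }(R_{vk}+z_{vk})\bmod1<(1+b_{vk}\theta_{k,J_{vk}})/2,\\-1,&\text{otherwise.}\end{cases}\tag{7}$$

Policies are indexed by $\sigma=(\sigma_k)_k$ with $\sigma_k\in\{\pm1\}^{m_k}$. Set

$$D_{vk}=\mathbf 1\{\varepsilon_{vk}=\sigma_{k,J_{vk}}\},\qquad B_{vk}=\mathbf 1\{\phi_{vk}=\sigma_{k,J_{vk}}\},\qquad \pi_\sigma(X_v)=\frac34+\frac14\sum_k4^{-k}D_{vk}.$$

With $s_k=\langle\sigma_k,\theta_k\rangle/m_k$, these bits have means

$$\mathbb ED_{vk}=(1+\bar b_ks_k)/2,\qquad\mathbb EB_{vk}=(1+b_{vk}s_k)/2.$$

Let $F_{ik}$ be the function of $(B_{vk})_{v\in e_i\setminus\{i\}}$ that Lemma 3 gives for the means at $s_k=1$ and at $s_k=1/2$. Define

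$$\tau_i=\frac M2,\qquad\delta_i(\pi_\sigma)=\frac M2\sum_k4^{-k}F_{ik}.$$

**The assumptions hold.** Conditions (BO) and (WI) are immediate. The value $\pi_\sigma(X_v)$ determines the digits $D_{vk}$, and $\sigma_{k,J_{vk}}=\varepsilon_{vk}(2D_{vk}-1)$. So for fixed covariates, $\delta_i$ is a function of the vector $(\pi(X_v))_{v\in e_i\setminus\{i\}}$.

Suppose two such vectors first differ at level $k$. Their supremum distance is then at least $4^{-k}/6$, while the values of $\delta_i$ differ by at most $\frac23M4^{-k}$. Thus (LIP) holds with $L=4M$. A Lipschitz extension followed by truncation extends $\delta_i$ to all policies with the same constant.

We give the learner all covariates and all labels. These determine every $g_i(\pi)$ and every outcome on the sample. The fitted model uses the observed labels, so (ES) holds with zero error.

**The regret.** We have

$$\xi_i(\pi_\sigma)=\frac M4\Big(1+\sum_k4^{-k}D_{ik}\Big)\Big(1+\sum_k4^{-k}F_{ik}\Big).$$

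The two factors are independent, because the second does not involve $X_i$. Their means are at least $1$ and nondecreasing in each $s_k$. Hence $\sigma=\theta$ is optimal, and the loss in $\mathbb E\xi_i$ is at least $M/4$ times the sum of the losses in the two means.

Suppose $s_k\le1/2$. By Lemma 3, the mean of $F_{ik}$ falls below its optimal value by at least

$$\tfrac1{360}\min\Big\{1,\sqrt{y^k(e_i\setminus\{i\})}\Big\}.$$

The mean of $D_{ik}$ falls by at least $\bar b_k/4$. By concavity, this is at least $\frac1{40n}\sum_v\min\{1,\sqrt{y_v^k}\}$. Averaging over $i$, and using subadditivity of $x\mapsto\min\{1,\sqrt x\}$, we obtain

$$\mathcal R(\pi_\sigma)\ge\frac M{1440}\sum_k4^{-k}\,\Psi(t_k)\,\mathbf 1\{s_k\le1/2\}.\tag{8}$$

Now draw the $\theta_k$ and the shifts independently and uniformly. Then $R_{vk}$ and $(R_{vk}+z_{vk})\bmod1$ are independent uniform variables. So the $R_{vk}$ are independent of $\theta$ and of the remaining data. The levels are also independent of each other. Lemma 4 therefore applies to each level, with the signs $\varepsilon_{vk}$ and $\phi_{vk}$.

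**The confidence term.** Use only the level $k=1$, with $m_1=1$ and $t_1=\ell$. Then $\log|\Pi|=\log2\le h$. By Lemma 4(ii) and (8), the regret is at least $cM\Psi(\ell)$ with probability greater than $\rho$ under the prior. The same then holds in some model.

**The entropy term.** Let $N_0=0$, $N_k=\lfloor h(4^{1-k})\rfloor$ and $t_k=m_k=N_k-N_{k-1}$. Use the levels $k\le K$ with $m_k\ge1$, where $K$ is chosen below.

Let $4^{-k}<\epsilon\le4^{1-k}$. Policies that agree on all levels up to $k$ are within $4^{-k}/12\le\epsilon/6$ of each other in supremum norm. There are at most $2^{N_k}\le\exp h(\epsilon)$ such groups. This proves the covering bound, and (EN) follows from (2).

Since $h\ge1$, we have $h(4^{-k})\le2N_{k+1}$. By Proposition 1(a),

$$\int_0^1\Psi(h(\epsilon))\,d\epsilon\le3\sqrt2\sum_{k\ge1}4^{-k}\Psi(N_{k+1})\le16\sqrt2\sum_{j\ge1}4^{-j}\Psi(m_j).$$

Choose $K$ so that $\Sigma=\sum_{j\le K}4^{-j}\Psi(m_j)$ is at least $1/23$ of the integral.

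The sum in (8), evaluated at the learner's output, lies in $[0,\Sigma]$. By Lemma 4(i), its mean under the prior is at least $\Sigma/5$. It is therefore at least $\Sigma/10$ with probability at least $1/9>\rho$. The same then holds in some model. ∎

## Appendix D: Policy Regret for VC Classes

Let $P_X$ be the law of the covariates. We use three published facts.

**(F1)** Under any probability measure, $\Pi$ has an $L_1$ net of radius $\beta\le1$ and size at most $\mathrm e(V+1)(2\mathrm e/\beta)^V$ (Haussler, 1995).

For a fixed $I\subseteq[n]$ let

$$Z=\sup\Big\{\sum_{v\in I}\mathbf 1\{\pi(X_v)\ne\pi'(X_v)\}:\ \pi,\pi'\in\Pi,\ P_X(\pi\ne\pi')\le\beta\Big\},\qquad\Lambda=V\log(\mathrm e/\beta).$$

**(F2)** $\mathbb EZ\le|I|\beta+C(\sqrt{|I|\beta\Lambda}+\Lambda)\le2|I|\beta+C'\Lambda$. This is Corollary 5.1 of Chernozhukov et al. (2014) with envelope $1$. Its uniform entropy hypothesis follows from (F1).

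**(F3)** $\log\mathbb E\exp Z\le(\mathrm e-1)\mathbb EZ$. This holds because $Z$ is self-bounding (Boucheron et al., 2013, Theorem 6.12).

*Proof of Theorem 3(a).* By monotone convergence we may take $\Pi$ finite when bounding $\Delta$. Put $t=V\log(2r)+\ell$. Fix $f$ and $W$ as in (5), let $\tilde\pi$ attain the supremum, and write $\bar f_i(\pi)=f_i(\pi)-\mathbb E_Pf_i(\pi)$.

Let $\mathcal E$ be any event with $P(\mathcal E)\ge\rho/4$, and let $Q=P(\cdot\mid\mathcal E)$. We show that $\mathbb E_QW\le CM\Psi(t)$. This implies $P(W>CM\Psi(t))<\rho/4$, and (6) then finishes the proof.

For $k\ge1$ let $\beta_k=4^{-k}/r$. By (F1) there is a $\beta_k$-net in $L_1(P_X)$ of log-size at most $Ckt$. Let $\pi_k$ be an element of this net nearest to $\tilde\pi$. By convention, $f_i(\pi_0)=0$.

**Increments.** Condition $Q$ on the value $a$ of the pair $(\pi_{k-1},\pi_k)$, and call the result $Q^a$. Then

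$$\sum_aQ(a)\,\mathrm{KL}(Q^a\|P)=\sum_aQ(a)\log\frac1{Q(a)P(\mathcal E)}\le Ckt .$$

Apply Lemma 1 to each $Q^a$ and average over $a$. This gives a vector $y^k$ of mass at most $Ckt$ such that $\sum_aQ(a)\,\mathrm{KL}(Q^a_{e_i}\|P_{e_i})\le y^k(e_i)$ for all $i$.

For fixed $a$, the increment $G=f_i(\pi_k)-f_i(\pi_{k-1})$ is bounded by $2M$. For $k\ge2$, it vanishes unless the two policies disagree somewhere on $e_i$. This has $P$-probability at most $5\cdot4^{-k}$. Hence $\mathbb E_PG^2\le20M^24^{-k}$, and this bound is trivial for $k=1$.

For $0<u\le1/(2M)$ we have $\log\mathbb E_P\exp(uG)\le u\mathbb E_PG+u^2\mathbb E_PG^2$. Use (4), optimize over $u$, and average over $a$ with Jensen's inequality. This gives

$$\mathbb E_Q\big[\bar f_i(\pi_k)-\bar f_i(\pi_{k-1})\big]\le9M2^{-k}\sqrt{y^k(e_i)}+4My^k(e_i).\tag{9}$$

**Remainders.** Define

$$z^k_v=\big(Q\{\tilde\pi(X_v)\ne\pi_k(X_v)\}-4\beta_k\big)_+ .$$

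Form $Z$ with $I=\{v:z_v^k>0\}$ and $\beta=\beta_k$. By (4), (F3) and (F2),

$$\sum_{v\in I}Q\{\tilde\pi(X_v)\ne\pi_k(X_v)\}\le\mathbb E_QZ\le\log(4/\rho)+(\mathrm e-1)\mathbb E_PZ\le4|I|\beta_k+Ckt .$$

So $z^k$ has mass at most $Ckt$. Union bounds over $e_i$, under $Q$ and under $P$, give

$$\mathbb E_Q\big[\bar f_i(\tilde\pi)-\bar f_i(\pi_k)\big]\le2M\big(5\cdot4^{-k}+z^k(e_i)\big).\tag{10}$$

**A stopping level for each unit.** The vector $y=\sum_k2^{-k}(y^k+z^k)$ has mass at most $Ct$. Fix $i$ and put $w=\sqrt{y(e_i)}$. Then $y^k(e_i)+z^k(e_i)\le2^kw^2$. Add (9) over $k\le K$, and add (10) at level $K$. For every $K\ge1$ we get

$$\mathbb E_Q\bar f_i(\tilde\pi)\le CM\big(w+2^Kw^2+4^{-K}\big).$$

If $0<w<1$, take $K=\lceil\log_2(1/w)\rceil$. If $w=0$, let $K\to\infty$. If $w\ge1$, use $|\bar f_i|\le2M$. In every case,

$$\mathbb E_Q\bar f_i(\tilde\pi)\le CM\min\big\{1,\sqrt{y(e_i)}\big\}.$$

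Averaging over $i$ and applying Proposition 1(a) gives $\mathbb E_QW\le CM\Psi(t)$. ∎

*Proof of Theorem 3(b).* Let $(m,t)$ be either $(V-1,V-1)$ or $(1,\ell)$, and let $x_0,\dots,x_m$ be shattered by $\Pi$. Let $y$ attain $\Psi(t)$, and put $b_v=\frac1{10}\min\{1,\sqrt{y_v}\}$.

Take $X_v=(x_{J_v},R_v)$. Here $J_v=0$ with probability $1/2$ and is otherwise uniform on $[m]$, and $R_v$ is an independent uniform variable. For $\theta\in\{\pm1\}^m$ and $\theta_0=0$, define labels $\phi_v$ as in (7).

For a policy $\pi$ write $\sigma_j=2\pi(x_j)-1$ and $s=\frac1m\sum_{j\ge1}\sigma_j\theta_j$. The bits

$$B_v=\mathbf 1\{J_v\ne0,\ \phi_v=2\pi(X_v)-1\}$$

are independent, with means $(1+b_vs)/4$. Let $F_i$ be the function of $(B_v)_{v\in e_i\setminus\{i\}}$ that Lemma 3 gives for the means at $s=1$ and at $s=1/2$. Its mean $\mu_i(s)$ is nonnegative and nondecreasing. Set

$$\tau_i=M\phi_i\mathbf 1\{J_i\ne0\},\qquad\delta_i(\pi)=MF_i\,\mathbf 1\{J_i=0\}.$$

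Then $\mathbb E\xi_i(\pi)=\frac M2\big(b_is+\sigma_0\mu_i(s)\big)$. By shattering, some policy has $\sigma_0=1$ and $s=1$. Any policy with $s\le1/2$ therefore has regret at least

$$\frac M{2n}\sum_i\Big(\frac{b_i}2+\frac1{720}\min\Big\{1,\sqrt{y(e_i\setminus\{i\})}\Big\}\Big)\ge\frac M{1440}\Psi(t).$$

As in Appendix C, reveal the labels and draw $\theta$ and the shifts uniformly. Lemma 4 shows that the learner's output has $s\le1/2$ with probability greater than $\rho$, for both choices of $(m,t)$. Finally, $\Psi(V+\ell)\le2\Psi(V-1)+\Psi(\ell)$, so one of the two choices proves the claim. ∎
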